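\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newtheorem{bsp}{Example}
\DeclareMathOperator{\Ai}{Ai}
\newcommand{\bk}{\mathbf{k}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}

\title{Counting Staged Tree Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the statistical equivalence classes of square-free staged trees on $n$ atoms. We show that a signed sum over the parametrizations of any one model equals one, and obtain from this an exact formula for the number of models. We then prove that trees outnumber models by a factor asymptotic to $(2n/\log n)^{1/8}$. Both numbers contain a stretched exponential governed by the first zero of the Airy function, and almost every class is a hypercube whose dimension is approximately Poisson distributed.

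\medskip\noindent
\emph{Keywords:} Algebraic Statistics; Asymptotic Enumeration; Chain Event Graphs; Staged Trees.
\end{abstract}

\section{Introduction}

A \emph{staged tree} describes a discrete statistical model by an event tree in which certain vertices share their transition probabilities \cite{SA}. Different trees can describe the same model. G\"orgen and Smith \cite{GS} began the systematic study of the resulting \emph{statistical equivalence classes}, and introduced two operators, the \emph{swap} and the \emph{resize}, for moving within a class.

One of their motives was model selection: a search needs to visit each class only once. They also gave a rough count of a class, namely $2^{\#\text{twins}}$ possible swaps, to be combined with resizes and then checked for validity. It is natural to ask how much is gained by passing to classes. How many staged tree models are there on $n$ atoms, and how many trees are there per model? The answer also bears on causal discovery, since an order of events can be learned from observations only if the whole class agrees on it.

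For Bayesian networks the corresponding question is well known. The computations of Gillispie and Perlman \cite{GP} suggested about $3.7$ acyclic digraphs per model, and Schmid and Sly \cite{SS} proved that this ratio has a finite limit. For staged trees, the stagings of a fixed stratified tree are counted by products of Bell numbers \cite{SL}, the trees with a given interpolating polynomial can be listed \cite{GBRS}, and equivalence of two given trees can be tested by their Horn matrices \cite{DMS}. We know of no count of the models, exact or asymptotic.

We give both. The exact count, in Section~\ref{sec:exact}, rests on an identity that holds within every class. If a stage with $d$ labels is given the weight $(-1)^d(d-1)!$, then the weights of all parametrizations of a model add up to one. So we can count models by counting parametrizations, without ever choosing a representative or testing for equivalence.

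In Section~\ref{sec:typical} we show that the number of trees per model is asymptotic to
\[
(2n/\log n)^{1/8}.
\]
Unlike the ratio for Bayesian networks it is unbounded, but it grows very slowly. Almost every tree admits no resize, and its class has exactly $2^{\#\text{twins}}$ elements. We also determine the stretched exponential factor in the number of models. Section~\ref{sec:trees} sets up the notation, and Section~\ref{sec:discussion} discusses the scope of the results. The facts about equivalence that we need are proved directly, without appeal to the main theorem of \cite{GS}.

\section{Staged Trees and Their Stage Systems}\label{sec:trees}

Fix a set of atoms $\Omega=\{1,\dots,n\}$, $n\ge2$. An \emph{event tree} on $\Omega$ is an unordered rooted tree with leaf set $\Omega$ in which every other vertex, called a \emph{situation}, has at least two children. The number of children is the \emph{degree} of the situation.

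\begin{mydef}[Staged tree]
A \emph{staged tree} is an event tree with labelled edges such that the edges leaving a situation have distinct labels, and the label sets of any two situations are equal or disjoint. These label sets are the \emph{stages}. Trees which differ only in the names of their labels are identified. The tree is \emph{square-free} if no root-to-leaf path meets a stage twice.

Give each label $a$ a value $\theta_a>0$, with sum one on every stage, and let $p_\omega$ be the product of the values on the path to $\omega$. The set of all distributions $p$ on $\Omega$ obtained in this way is the \emph{model} of the tree. Trees with the same model are \emph{statistically equivalent}.
\end{mydef}

As in \cite{GS}, all trees below are square-free, and the edges of two situations in a stage may be matched in any way. We write $t_n$ for the number of trees on $\Omega$, $m_n$ for the number of models, and $u_n$ for the number of models which have only one tree.

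\begin{bsp}
There are $26$ event trees on four atoms. With all labels distinct, each gives the saturated model. Three of them consist of a root with two binary children, and these children can be put in one stage in two ways. The six resulting trees represent, in pairs, the three $2\times2$ independence models on $\Omega$. So $t_4=32$ and $m_4=4$.
\end{bsp}

The \emph{event} of a label is the set of atoms whose path carries that label.

\begin{lem}\label{lem:distinct}
Distinct labels of a tree have distinct events.
\end{lem}

\begin{proof}
If $a\ne b$ have the same event, some path carries both, say $a$ before $b$. Follow this path to the tail of the $b$-edge and leave by another edge. Any continuation carries $a$ and, by square-freeness, does not carry $b$. This is a contradiction.
\end{proof}

We may therefore identify labels with their events. A stage $s$ is then a set of at least two disjoint nonempty events. For $A\subseteq s$ we write $\bar A$ for the union of the events in $A$, and we call $\bar s$ the \emph{support} of $s$.

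\begin{mydef}[System]
The \emph{system} of a tree is the set of its stages. A system, or a tree with that system, is \emph{binary} if all stages have two labels, and \emph{reduced} if no label is the support of a stage.
\end{mydef}

Since $p_\omega=\prod_{a\ni\omega}\theta_a$, the system determines the model. It records the parametrization and forgets the order of events. The next lemma is the square-free case of one direction of \cite[Corollary~16]{DMS}.

\begin{lem}\label{lem:horn}
The formal sum $\sum_a[a]-\sum_s[\bar s]$, over the labels and stages of a system, depends only on the model. In particular, all reduced systems of a model have the same labels and the same multiset of supports.
\end{lem}

\begin{proof}
For $x\in\mathbb{R}_{>0}^\Omega$ and $E\subseteq\Omega$ let $x(E)=\sum_{\omega\in E}x_\omega$. Maximizing stage by stage, the maximum of $\sum_\omega x_\omega\log p_\omega$ over the model is
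\[
\sum_a x(a)\log x(a)-\sum_s x(\bar s)\log x(\bar s).
\]
The second derivative of $x(E)\log x(E)$ in the direction $(1,\dots,1)$ is $|E|^2/x(E)$. For distinct nonempty $E$ these rational functions have distinct poles, so they are linearly independent.
\end{proof}

\section{An Exact Count of Staged Tree Models}\label{sec:exact}

We pass from trees to models in two steps. Swaps relate the trees of one system, and resizes relate the systems of one model.

\subsection{Counting Systems and the Swap Operator}

\begin{mydef}[Twin and swap]
A \emph{twin} is a situation $v$, of stage $s$ say, whose children are all situations of one stage $s'$. The \emph{swap} at $v$ gives $v$ the stage $s'$ and its new children the stage $s$. The subtree formerly reached from $v$ along the labels $(a,a')$ is attached at $(a',a)$.
\end{mydef}

These are swaps in the sense of \cite{GS} which keep every stage intact. In a binary tree our twins are exactly those of \cite{GS}. The following argument is standard for decision trees; compare \cite{Co}.

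\begin{lem}\label{lem:swap}
If every path from a situation $v$ to a leaf meets the stage $s$, then swaps at or below $v$ can give $v$ the stage $s$. Two trees have the same system if and only if they are related by a sequence of swaps.
\end{lem}

\begin{proof}
If $v$ does not have stage $s$, then all its children satisfy the hypothesis. By induction we can give them stage $s$, and we then swap at $v$.

A swap preserves the labels of every atom, and hence the system. Conversely, let $T$ and $T'$ have the same system. Suppose that they agree on the path to a vertex $v$, and that $v$ has stage $s$ in $T'$. The atoms below $v$ are the same in both trees and lie in $\bar s$, and $s$ does not occur above $v$. So every path from $v$ to a leaf of $T$ meets $s$, and we can give $v$ the stage $s$ in $T$. Working down from the root transforms $T$ into $T'$.
\end{proof}

Let $\bk=(k_2,\dots,k_n)$ be a vector of nonnegative integers. A tree or system has \emph{type} $\bk$ if it has $k_d$ stages of size $d$ for each $d$. The parameters are identifiable, so the model then has dimension $\dim\bk=\sum_d(d-1)k_d\le n-1$.

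Consider the product set with $k_d$ coordinates taking $d$ values, for each $d$. A \emph{decision tree} queries these coordinates, none of them twice on a path, and its leaves partition the product set into cells. Let $F_\bk(x)$ count decision trees by their number of leaves, and let $G_\bk(x)$ count the distinct resulting partitions by their number of cells. Write $|\bj|=\sum_dj_d$, $\binom\bk\bj=\prod_d\binom{k_d}{j_d}$ and $\pi(\bj)=\prod_dd^{j_d}$, and let $\mathbf e_d$ be the unit vector with index $d$.

\begin{prop}\label{prop:systems}
These polynomials are determined by
\begin{equation}\label{eq:rec}
F_\bk=x+\sum_{d:\,k_d>0}k_dF_{\bk-\mathbf e_d}^{\,d},\qquad
G_\bk=x+\sum_{\mathbf 0\ne\bj\le\bk}(-1)^{|\bj|-1}\binom\bk\bj G_{\bk-\bj}^{\,\pi(\bj)}.
\end{equation}
The number of systems of type $\bk$ on $\Omega$ is $n!\,g_n(\bk)/\prod_dk_d!\,(d!)^{k_d}$, where
\begin{equation}\label{eq:g}
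g_n(\bk)=\sum_{\bj\le\bk}(-1)^{|\bk|-|\bj|}\binom\bk\bj[x^n]G_\bj(x).
\end{equation}
The same formula with $F$ in place of $G$ counts the trees of type $\bk$.
\end{prop}

\begin{proof}
The first recursion is the decomposition at the root. In a partition with more than one cell, some coordinate is constant on every cell. Fix a set of coordinates of type $\bj$. It cuts the product set into $\pi(\bj)$ slices. The partitions in which all these coordinates are constant on every cell are exactly the unions of decision tree partitions of the slices: a decision tree restricts to a decision tree on each slice, and conversely we can query the chosen coordinates first. Inclusion--exclusion gives the second recursion.

By another inclusion--exclusion, $g_n(\bk)$ counts the partitions with $n$ cells in which every coordinate is used. Take a system of type $\bk$, and order its stages of each size and the labels in each stage. Stages become coordinates, and each atom becomes the cell specified by its labels. This is a bijection onto the partitions counted by $g_n(\bk)$, with their cells numbered by $\Omega$. Each system has $\prod_dk_d!\,(d!)^{k_d}$ orderings. The argument for trees is the same.
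\end{proof}

The recursion for $G_\bk$ adapts a known one for subdivisions of a cube in which coordinates may be cut repeatedly \cite{BD,ABB}.

\subsection{Counting Models and the Resize Operator}

\begin{mydef}[Refinement]
A \emph{hierarchy} on a stage $s$ is a family of subsets $A\subset s$ with $2\le|A|<|s|$, any two of which are nested or disjoint. Equivalently, it is an event tree with leaf set $s$. Substitute this event tree at every situation of stage $s$, giving the edge into $A$ the new label $\bar A$. Doing this for any number of stages yields a \emph{refinement} of the system. The refinement by a single set $A$ is the \emph{split} along $A$.
\end{mydef}

Refinements are resizes in the sense of \cite{GS}. They preserve the model, because they only rewrite a distribution on $s$ in terms of conditional probabilities. They can be carried out one split at a time, in any order, and a refinement of a refinement is a refinement. By Lemma~\ref{lem:distinct}, the new labels differ from each other and from the old ones.

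The hierarchy used on $s$ can be read off from $s$ and the refined system. Starting from any label of $s$, pass to the stage containing it, then to the label equal to the support of that stage, and so on until the support $\bar s$ is reached. We will also refine subsets of a system, stage by stage.

\begin{lem}\label{lem:merge}
Suppose that a label $a\in s$ of a system $P$ is the support of a stage $s'$. Then \emph{merging} $s$ and $s'$ into $(s\setminus\{a\})\cup s'$ gives a system of which $P$ is a split. In particular, every system refines a reduced system of the same model.
\end{lem}

\begin{proof}
Clearly $s'\ne s$. In a tree with system $P$, no situation of stage $s'$ lies above an $a$-edge, since leaving the tail of that edge by another label would lead to an atom in $\bar s'\setminus a$. So every path from the head of an $a$-edge to a leaf meets $s'$. By Lemma~\ref{lem:swap} we may assume that all these heads have stage $s'$. There is then no other situation of stage $s'$, because every path meeting $s'$ carries $a$. Now contract the $a$-edges. For the last claim, note that merging lowers the number of stages.
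\end{proof}

A model can have several reduced systems, because a label can be the support of several stages. The next lemma controls this ambiguity.

\begin{lem}\label{lem:bottom}
Let $P$ be a system and $R\subsetneq P$. There is a stage $s\in P\setminus R$ with the following property: in every system $Q\supseteq R$ with the same labels as $P$, the set $s$ is contained in a single stage.
\end{lem}

\begin{proof}
In a tree $T$ with system $P$, take a deepest situation $v$ whose stage $s$ is not in $R$. Mark one label in each stage of $R$. For $a\in s$, let $\omega_a$ be the atom reached from $v$ by following $a$ and then only marked labels.

Let $a\ne b$ lie in $s$. In a tree with system $Q$, the paths to $\omega_a$ and $\omega_b$ separate along distinct labels $a'\ni\omega_a$ and $b'\ni\omega_b$ of some stage $s'$. Neither label contains both atoms, so neither lies above $v$ in $T$. Hence $a'$ is either $a$ or marked, and $b'$ is either $b$ or marked. If one of them is marked, then $s'\in R$. In that case neither belongs to $s$, so both equal the marked label of $s'$, which is impossible. Thus $a'=a$ and $b'=b$ lie in one stage of $Q$.
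\end{proof}

\begin{lem}\label{lem:unique}
A binary reduced system is the only system of its model.
\end{lem}

\begin{proof}
Let $P$ be binary and reduced, and let $Q$ be a reduced system of the same model. By Lemma~\ref{lem:horn}, $Q$ has the same labels and equally many stages, so it is binary. If $Q\ne P$, then Lemma~\ref{lem:bottom} with $R=P\cap Q$ gives a stage of $P\setminus Q$ contained in a stage of $Q$. Both have two elements, a contradiction. So every system of the model refines $P$, and $P$ has no proper refinement.
\end{proof}

Define the \emph{weight} of a set $P$ of stages by
\[
w(P)=\prod_{s\in P}(-1)^{|s|}(|s|-1)!,
\]
and the weight of a family of such sets by summation. We will use the classical identity
\begin{equation}\label{eq:one}
\sum_{P'\text{ refines }P}w(P')=1 .
\end{equation}
It suffices to check this for one stage, that is, for the event trees with $d$ given leaves. The case $d=2$ is clear. A further leaf can be attached to a situation of degree $d_v$, which multiplies the weight by $-d_v$. It can also be attached to a new binary situation placed above any of the $1+\sum_vd_v$ vertices, which leaves the weight unchanged. These factors sum to one, so \eqref{eq:one} follows by induction.

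The refinements of different reduced systems can overlap. Nevertheless the identity extends to their union.

\begin{thm}\label{thm:mass}
The systems of any staged tree model have total weight one.
\end{thm}

\begin{proof}
Fix a reduced system of the model. By Lemmas~\ref{lem:horn} and~\ref{lem:bottom} we can number its stages $s_1,\dots,s_q$ so that, for each $i<q$, the set $s_{i+1}$ lies within one stage of every reduced system of the model containing $R_i=\{s_1,\dots,s_i\}$. Let $V_i$ be the set of all refinements of reduced systems of the model that contain $R_i$. Then $V_0$ is the set of all systems of the model, and $w(V_q)=1$ by \eqref{eq:one}. We show that $w(V_i)=w(V_{i+1})$.

Put $s^*=s_{i+1}$. Let $\cQ$ be the family obtained by deleting $R_i$ from each reduced system of the model that contains it. All members of $\cQ$ have the same set $L$ of labels and the same set $\cS$ of supports. Moreover $L\cap\cS=\emptyset$, and $\cS$ contains the support of $s^*$. Let $V$ be the set of refinements of members of $\cQ$, and $V'$ the set of refinements of those members which contain $s^*$. An element of $V_i$ decomposes uniquely into a refinement of $R_i$ and an element of $V$, because the hierarchies on $R_i$ can be read off from it. Hence $w(V_i)=w(V)$ by \eqref{eq:one}, and likewise $w(V_{i+1})=w(V')$.

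Call a subset $A$ of a stage $s$ \emph{active} if $2\le|A|<|s|$ and $\bar A\in\cS$. Let $A$ be an active subset of a stage $s$ of $Q\in\cQ$, and choose $s'\in Q$ with support $\bar A$. Split along $A$ and then merge the new label with $s'$. This replaces $s$ and $s'$ by $(s\setminus A)\cup s'$ and $A$. The labels and supports are unchanged, so the result is a member $Q'$ of $\cQ$. Thus
\begin{equation}\label{eq:exchange}
\text{the split of $Q$ along $A$ also refines some $Q'\in\cQ$ with $A\in Q'$.}
\end{equation}
Since $s^*$ lies within a stage of $Q'$, it follows that
\begin{equation}\label{eq:nested}
s^*\subseteq A\quad\text{or}\quad s^*\cap A=\emptyset .
\end{equation}

Call $P\in V$ \emph{tight} if all its labels lie in $L\cup\cS$. This means that $P$ refines a member of $\cQ$ by active sets only. By \eqref{eq:nested}, $s^*$ lies within one stage of every tight $P$. In an arbitrary $P\in V$, each label outside $L\cup\cS$ is the support of exactly one stage. Merging at all these labels gives a tight $\hat P\in V$ which depends only on $P$. If $P$ is presented as a refinement of $Q\in\cQ$, then $\hat P$ is obtained by keeping just the active sets in the hierarchies.

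The fibre of $P\mapsto\hat P$ over a tight element $U$ consists of the refinements of $U$ which use no active subset of a stage of $U$. Its weight is therefore $\prod_{s\in U}f(s)$, where $f(s)$ is the total weight of the refinements of $s$ using no active set. By \eqref{eq:one}, the hierarchies containing any given hierarchy have total weight one. So inclusion--exclusion gives
\[
f(s)=\sum_H(-1)^{|H|},
\]
where $H$ runs over the hierarchies on $s$ which consist of active sets.

Let $s$ be the stage of $U$ containing $s^*$, and suppose that $s\ne s^*$. Then $s^*$ is an active subset of $s$. Splitting $U$ along any active $A\subset s$ gives another tight element, in which $s^*$ still lies within one stage. So $A$ contains $s^*$ or is disjoint from it. Adding or removing $s^*$ is thus a sign-reversing involution on the hierarchies in the sum, and $f(s)=0$.

It follows that $w(V)$ is the weight of $\{P\in V:s^*\in\hat P\}$. We claim that this set is $V'$. If $P$ refines some $Q\ni s^*$, then $s^*$ has no active subset by \eqref{eq:nested}, so $s^*\in\hat P$. Conversely, suppose that $s^*\in\hat P$ and that $\hat P$ refines $Q\in\cQ$. As $s^*\subseteq L$, it is either a stage of $Q$ or one of the active sets used in this refinement. In the first case $P\in V'$ by definition, and in the second by \eqref{eq:exchange}. Hence $w(V)=w(V')$.
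\end{proof}

\begin{thm}\label{thm:exact}
With $g_n$ given by \eqref{eq:rec} and \eqref{eq:g},
\[
m_n=n!\sum_{\dim\bk\le n-1}g_n(\bk)\prod_{d=2}^n\frac1{k_d!}\Bigl(\frac{(-1)^d}{d}\Bigr)^{k_d}.
\]
The terms with a given value of $\dim\bk$ add up to the number of models of that dimension. These numbers can be computed in time $\exp(O(\sqrt n))$.
\end{thm}

\begin{proof}
Sum Theorem~\ref{thm:mass} over the models of a given dimension, group their systems by type, and apply Proposition~\ref{prop:systems}. The types correspond to partitions of integers smaller than $n$, so there are $\exp(O(\sqrt n))$ of them. All polynomials may be truncated at degree $n$.
\end{proof}

\begin{bsp}\label{ex:table}
For $n=4$ the contributing types are $(0,0,1)$, $(1,1,0)$, $(3,0,0)$ and $(2,0,0)$, with $g_4=1,5,30$ and $1$. So $m_4=(6-20+15)+3$, where the bracket counts the saturated model. The first values are
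\[
\begin{array}{c|ccccc}
n&2&3&4&5&6\\\hline
t_n&1&4&32&416&8482\\
m_n&1&1&4&46&931
\end{array}
\]
On six atoms there are $510$ models of dimension three, $2430-2550+540=420$ of dimension four, and one of dimension five.
\end{bsp}

\section{Analyzing a Typical Equivalence Class}\label{sec:typical}

The signs in Theorem~\ref{thm:exact} hide the size of $m_n$, so we now study a uniformly random tree. Put $N=n-1$, and define $r>0$ and $\kappa$ by
\[
re^r=2N,\qquad \kappa=N/r=e^r/2 .
\]
Then $r\sim\log n$ and $e^r\sim2n/\log n$. Let $-\alpha=-2.338\ldots$ be the largest zero of the Airy function $\Ai$, and let $C_N$ be the Catalan number. The letter $c$ denotes positive constants.

\subsection{Random Staged Trees and the Airy Function}

Let $\tau$ be a plane event tree with $n$ unlabelled leaves, and let $h(v)$ be the number of binary situations strictly above a vertex $v$. Call a partition of a set of situations \emph{admissible} if each block consists of situations of equal degree, none above another. Give a block of degree $d$ the factor $1/d!$. Let $\beta(\tau)$ be the sum, over the admissible partitions of the non-binary situations, of the products of these factors. For integers $k\ge0$ set
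\[
W(\tau,k)=\beta(\tau)\,p_k\prod_{v\text{ binary}}(k-h(v))_+,\qquad p_k=\frac{e^{-1/2}}{2^kk!}.
\]

The following scheme adapts Stam's method for generating a random set partition \cite{St}. Choose $(\tau,k)$ with probability proportional to $W$. Partition the non-binary situations with probabilities proportional to the terms of $\beta(\tau)$. Going down from the root, give each binary situation a uniformly random color in $\{1,\dots,k\}$ not used above it. Take the blocks and the color classes as stages, matching edges by their plane order. Finally, number the leaves uniformly at random and forget the plane order.

\begin{lem}\label{lem:sample}
The resulting staged tree is uniformly distributed, and $t_n=n!\sum_{\tau,k}W(\tau,k)$.
\end{lem}

\begin{proof}
The product in $W$ counts the allowed colorings. An admissible partition of the binary situations into $j$ blocks comes from $k(k-1)\cdots(k-j+1)$ colorings, and the mean of this number under $(p_k)$ is $2^{-j}$. So a plane tree with an admissible partition of all its situations receives total weight $\prod_s1/|s|!$. Each staged tree comes from exactly $\prod_s|s|!$ such objects with numbered leaves, one for each ordering of the labels within its stages.
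\end{proof}

Put $b_k=p_kk^N$ and $B=\sum_kb_k$. Our reference quantity is the number of binary staged trees when square-freeness is not required:
\[
t_n^*=n!\,C_NB=(2n-3)!!\sum_{j}2^{N-j}S(N,j),
\]
where $S(N,j)$ are the Stirling numbers of the second kind. For given $k\ge1$, the total weight of the binary trees $\tau$ is $C_Nb_k\rho(k)$, where
\[
\rho(k)=\frac1{C_N}\sum_{\tau\text{ binary}}\ \prod_v\Bigl(1-\frac{h(v)}k\Bigr)_+
\]
and $v$ runs over the situations of $\tau$. We estimate $\rho$ by comparison with Dyck paths weighted by their area. The role of the Airy function for weighted paths of this kind is well known; see for instance \cite{ISV,EFW}.

\begin{lem}\label{lem:airy}
If $k\sim\kappa$, then $\log\rho(k)\sim-2^{2/3}\alpha\,n^{1/3}(\log n)^{2/3}$.
\end{lem}

\begin{proof}
For a plane binary tree let $I$ be the sum of the depths of its situations, and let $I_{\rm L}$ be the same sum with only left edges counted. Summing over the trees with $\ell$ situations, set
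\[
Y_\ell(\mu)=4^{-\ell}\sum e^{-\mu I},\qquad Z_\ell(\mu)=4^{-\ell}\sum e^{-2\mu I_{\rm L}}\qquad(\mu>0).
\]
We have $2I_{\rm L}=I+\sum_v\Delta_v$, where $\Delta_v$ is the number of situations in the left subtree of $v$ minus the number in the right. Averaging over independent reflections at all situations gives $Z_\ell(\mu)=4^{-\ell}\sum e^{-\mu I}\prod_v\cosh(\mu\Delta_v)$. Since $\sum_v\Delta_v^2\le\ell I$,
\begin{equation}\label{eq:YZ}
Y_\ell(\mu)\le Z_\ell(\mu)\le Y_\ell(\mu-\mu^2\ell/2).
\end{equation}

Encode a tree recursively by an up step, its left subtree, a down step and its right subtree. Then $I_{\rm L}$ is the sum of the starting heights of the up steps. Hence $Z_\ell(\mu)=4^{-\ell}(J^{2\ell})_{00}$, where $J$ is the symmetric matrix whose nonzero entries are $J_{i,i+1}=J_{i+1,i}=a_i=e^{-\mu i}$, $i\ge0$. This operator is compact, nonnegative and irreducible. So its norm $\lambda\le2$ is an eigenvalue with a positive unit eigenvector $\varphi$, and
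\begin{equation}\label{eq:spectral}
\varphi_0^2\,(\lambda/2)^{2\ell}\le Z_\ell(\mu)\le(\lambda/2)^{2\ell}.
\end{equation}
Put $\varepsilon=(2\mu)^{1/3}$. We claim that, as $\mu\to0$,
\begin{equation}\label{eq:lambda}
\lambda=2-(\alpha+o(1))\varepsilon^2\qquad\text{and}\qquad\varphi_0^2\ge c\mu^3 .
\end{equation}

For the lower bound on $\lambda$, take $f(x)=\Ai(x-\alpha)$ and $\psi_i=f(\varepsilon i)$. As $\psi_0=0$ and $a_i\ge1-\mu i$,
\[
\langle\psi,J\psi\rangle\ge2\|\psi\|^2-\sum_i(\psi_{i+1}-\psi_i)^2-\varepsilon^2\sum_i\varepsilon i\,\psi_i\psi_{i+1}.
\]
The right side is $(2-(\alpha+o(1))\varepsilon^2)\|\psi\|^2$, by convergence of Riemann sums and the identity $\int_0^\infty(f'^2+xf^2)=\alpha\int_0^\infty f^2$.

For the upper bound, fix $\delta\in(0,1)$ and take instead $f(x)=\Ai(x-\alpha+\delta)+\eta$. For small fixed $\eta>0$ and all $x\ge0$,
\[
f''=(x-\alpha+\delta)f+(\alpha-\delta-x)\eta\le(x-\alpha+2\delta)f .
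\]
On $[-\delta,\infty)$ we have $f\ge\eta$, and the fourth derivative of $f$ is bounded. So, uniformly in $x\ge0$,
\[
f(x-\varepsilon)+f(x+\varepsilon)\le2f(x)\exp\bigl(\varepsilon^2(x-\alpha+2\delta)/2+O(\varepsilon^4)\bigr).
\]
With $x=\varepsilon i$, the entries in row $i$ of $J$ are at most $\exp(\mu-\varepsilon^2x/2)$. Thus $\psi_i=f(\varepsilon i)$ satisfies $J\psi\le2\exp(-(\alpha-3\delta)\varepsilon^2/2)\,\psi$ for small $\mu$. The Schur test bounds $\lambda$ by the same factor, and $\delta$ is arbitrary.

To bound $\varphi_0$, put $y_i=a_i(\varphi_{i+1}-\varphi_i)$. Then $y_0=(\lambda-1)\varphi_0$ and $y_i-y_{i-1}=(\lambda-a_i-a_{i-1})\varphi_i$. So $(y_i)$ first decreases and then increases to zero, whence $y_i\le\varphi_0$ for all $i$. This gives $\varphi_i\le(1+ei)\varphi_0$ for $i\le1/\mu$. On the other hand,
\[
\lambda\le\sum_ia_i(\varphi_i^2+\varphi_{i+1}^2)\le2\sum_{i\le1/\mu}\varphi_i^2+2e^{\mu-1},
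\]
so $\sum_{i\le1/\mu}\varphi_i^2\ge1/2$ for small $\mu$. This proves \eqref{eq:lambda}.

Now $\rho(k)\le4^NC_N^{-1}Y_N(1/k)$, and \eqref{eq:YZ}--\eqref{eq:lambda} give $\log\rho(k)\le-(\alpha+o(1))(2/k)^{2/3}N$.

For the reverse inequality, fix a binary tree with $q=\lceil N^{1/6}\rceil$ leaves, and integers $\ell_1,\dots,\ell_q\le N^{5/6}$ with sum $N-q+1$. At the $i$th leaf attach an arbitrary binary tree with $\ell_i$ situations. All depths in the result are $o(k)$, so $1-h(v)/k\ge e^{-\mu h(v)}$ for some $\mu\sim1/k$. Therefore
\[
\rho(k)\ge4^{-q}e^{-\mu qN}\prod_iY_{\ell_i}(\mu)\ge4^{-q}e^{-\mu qN}\prod_iZ_{\ell_i}(\mu')
\]
for some $\mu'\sim\mu$, by \eqref{eq:YZ}. By \eqref{eq:spectral} and \eqref{eq:lambda}, the logarithm of the right side is at least $-(\alpha+o(1))(2/k)^{2/3}N-O(q\log n)$. Finally, $k^{-2/3}N\sim n^{1/3}(\log n)^{2/3}$.
\end{proof}

\subsection{Binary Trees and the Absence of Resizes}

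A \emph{fork} of a binary tree is a situation whose two children are situations. Call $(\tau,k)$ \emph{regular} if $|k-\kappa|\le n^{0.7}$, the height of $\tau$ is at most $n^{0.7}$ and, in case $\tau$ is binary, its number of forks is within $n^{0.7}$ of $N/4$.

\begin{lem}\label{lem:regular}
The random pair $(\tau,k)$ is regular with probability $1-O(\exp(-cn^{0.4}))$.
\end{lem}

\begin{proof}
Extend $\log b_k$ to real $k>0$ using the gamma function. It is concave, its derivative at $\kappa$ is $O(1/\kappa)$, and its second derivative on $[\kappa/2,2\kappa]$ lies between $-1$ and $-1/N$ for large $n$. Hence
\begin{equation}\label{eq:window}
\sum_{|k-\kappa|>n^{0.7}}b_k=O(B\exp(-cn^{0.4})),\qquad\log B\sim n\log n .
\end{equation}
By Lemma~\ref{lem:airy}, the total weight of all pairs is at least $C_NB\exp(-O(n^{1/3}\log n))$. It thus suffices to show that the irregular pairs have weight $O(C_NB\exp(-cn^{0.4}))$.

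Replace each situation of degree $d\ge3$ in $\tau$ by a fixed binary tree with $d$ leaves. This gives a binary tree $\tau^*$ of no smaller height. If $\tau$ has $j$ non-binary situations, it is determined by $\tau^*$, a set of $j$ situations of $\tau^*$, and $j$ degrees. Also $\beta(\tau)\le j!$. So for each binary tree $\sigma$ and each $k\ge k_0=\lceil2\sqrt N\rceil$,
\[
\sum_{\tau:\,\tau^*=\sigma}W(\tau,k)\le b_k\sum_j\binom Nj j!\Bigl(\sum_{d\ge3}k^{1-d}\Bigr)^j\le2b_k .
\]
Since $W(\tau,k)/p_k$ is nondecreasing in $k$, the pairs with $k<k_0$ have total weight at most $2C_Nk_0^N$, which is negligible by \eqref{eq:window}. The same estimate \eqref{eq:window} disposes of all other $k$ with $|k-\kappa|>n^{0.7}$.

It remains to bound the proportion of binary trees $\sigma$ with an irregular height or number of forks. The situations of a uniform $\sigma$ form a Galton--Watson tree with $\mathrm{Bin}(2,1/2)$ offspring, conditioned to have $N$ vertices. For a critical offspring law with finite positive variance, such a tree has height at least $h$ with probability $O(\exp(-ch^2/N))$ \cite{ADJ}. By the cycle lemma, its multiset of offspring numbers is that of $N$ independent $\mathrm{Bin}(2,1/2)$ variables conditioned to have sum $N-1$. That event has probability of order $N^{-1/2}$, so Hoeffding's inequality controls the number of forks. Both proportions are $O(\exp(-cn^{0.4}))$.
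\end{proof}

Resolving a ternary situation into two binary ones gains about $k^2$ choices of color. However, it also forbids further colors at every situation below, and near the root this loss is a power of $k$ as well. The next proof shows that the gain prevails if the largest subtree is kept highest.

\begin{prop}\label{prop:binary}
The number of non-binary trees on $\Omega$ is $O(n^{-0.29})\,t_n$.
\end{prop}

\begin{proof}
Let $(\tau,k)$ be regular with $j\ge1$ non-binary situations, and let $v$ be one of them, of degree $d$. Let $\sigma_1\ge\dots\ge\sigma_d$ be the fractions of all $n$ leaves lying in the subtrees of $v$, and let $\sigma$ be their sum. We form a tree $\tau'$ as follows. If $d\ge4$, replace $v$ by a fixed binary tree with $d$ leaves and height $\lceil\log_2d\rceil$. If $d=3$, replace $v$ by a binary situation with a largest subtree on the left and the other two, joined in their original order, on the right. The height of $\tau'$ is at most $2n^{0.7}$.

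Deleting $v$ from an admissible partition is at most $j$-to-one and does not lower its term in $\beta$. So $\beta(\tau)\le j\beta(\tau')$. Each of the $d-1$ new situations contributes a factor $n^{1-o(1)}$ to $W(\tau',k)$. At an old binary situation, each unit increase of $h$ multiplies its factor by at least $\exp(-(1+o(1))/\kappa)=n^{-(1+o(1))/n}$. The total increase is at most $\Gamma n$, where
\[
\Gamma=\sigma\lceil\log_2d\rceil\quad(d\ge4),\qquad
\Gamma=\sigma+\sigma_2+\sigma_3\le\tfrac53\sigma\quad(d=3).
\]
Since $\Gamma\le(d-1)\sigma$ in both cases, we obtain
\begin{equation}\label{eq:switch}
\frac{W(\tau,k)}j\le n^{\Gamma-(1-o(1))(d-1)}\,W(\tau',k),
\end{equation}
where the $o(1)$ is uniform in $\tau$, $k$ and $v$.

Fix $\tau'$ and sum the power of $n$ in \eqref{eq:switch} over all $(\tau,v)$ leading to it. Such a pair is determined by the root $v'$ of the inserted tree, the degree $d$ and, for $d=3$, one of three positions for the largest subtree. Put $\gamma=0.001$, and call a vertex of $\tau'$ \emph{heavy} if more than $\gamma n$ leaves lie below it. There are $O(n^{0.7})$ heavy vertices, and at most $1/\gamma$ of them have two heavy children. We distinguish four cases.
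\begin{itemize}
\item If $v'$ is not heavy, then $\Gamma\le\gamma(d-1)$. Summing over $v'$ and $d\ge3$ gives at most $n^{-1+2\gamma+o(1)}$.
\item If $v'$ is heavy and $d\ge4$, then $d-1-\Gamma\ge\max\{1,(d-1)/4\}$. These terms contribute at most $n^{-0.3+o(1)}$.
\item If $v'$ is heavy, $d=3$ and $\sigma_2+\sigma_3\le2\gamma$, then $\Gamma\le1+2\gamma$. These terms contribute at most $n^{-0.3+2\gamma+o(1)}$.
\item If $d=3$ and $\sigma_2+\sigma_3>2\gamma$, then both children of $v'$ are heavy. These $O(1)$ terms contribute at most $n^{-1/3+o(1)}$.
\end{itemize}
The total is $O(n^{-0.29})$. Summing \eqref{eq:switch} over $(\tau,k)$ and the $j$ choices of $v$ shows that regular non-binary pairs have probability $O(n^{-0.29})$. Lemmas~\ref{lem:sample} and~\ref{lem:regular} complete the proof.
\end{proof}

\subsection{Twins and the Size of a Class}

A \emph{coincidence} is a pair of distinct situations with the same stage. A binary tree is \emph{sparse} if no set of vertices of diameter at most six contains two distinct, possibly overlapping, coincidences.

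\begin{lem}\label{lem:cube}
Let $T$ be a sparse binary tree with $X$ twins. The trees with the same system as $T$ are exactly the $2^X$ trees obtained by swapping at a subset of its twins.
\end{lem}

\begin{proof}
The children of a twin form a coincidence, so distinct twins are at distance at least five. A swap at $v$ changes only the stages of $v$ and its children and the pairing of its four grandchildren. Hence the swaps commute and produce $2^X$ distinct trees.

In any of these trees, a new twin would have as its children either a swapped vertex $v$ and its sibling, or two grandchildren of a swapped vertex $v$. In the first case, the sibling of $v$ has the same stage in $T$ as the children of $v$. In the second, the two grandchildren form a coincidence in $T$. Both contradict sparseness, since the children of $v$ already form a coincidence. So the $2^X$ trees are closed under swaps, and Lemma~\ref{lem:swap} applies.
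\end{proof}

We can now answer the question of the introduction.

\begin{thm}\label{thm:main}
As $n\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The numbers of trees, of models and of models with only one tree satisfy
\[
\frac{t_n}{m_n}\sim\frac{m_n}{u_n}\sim\Bigl(\frac{2n}{\log n}\Bigr)^{1/8}.
\]
\item[(b)] The number of models is
\[
m_n=t_n^*\exp\Bigl(-\bigl(2^{2/3}\alpha+o(1)\bigr)\,n^{1/3}(\log n)^{2/3}\Bigr).
\]
\item[(c)] With probability tending to one, a uniformly random tree is binary and its statistical equivalence class consists of the $2^X$ trees obtained by swapping at subsets of its $X$ twins. The total variation distance between the law of $X$ and the Poisson law with mean $r/4$ tends to zero. The same statements hold, with mean $r/8$, for a tree drawn uniformly from the class of a uniformly random model.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on a regular pair $(\tau,k)$ with $\tau$ binary, and reveal the colors level by level. Whatever has been revealed before, the second child of a fork $v$ receives the color of the first with probability
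\[
\pi_v=\frac1{k-h(v)-1}=\frac{1+O(n^{-0.3}\log n)}\kappa .
\]
So $X$ is a sum of independent Bernoulli variables, one for each fork, with $\sum_v\pi_v=r/4+o(1)$ and $\sum_v\pi_v^2=o(1)$. Uniformly in $(\tau,k)$, it follows that
\begin{equation}\label{eq:pgf}
\mathbb{E}(2^{-X}\mid\tau,k)\sim e^{-r/8},\qquad\mathbb{P}(X=0\mid\tau,k)\sim e^{-r/4}.
\end{equation}
Two specified coincidences force the colors of two situations, given the earlier ones, so they occur together with probability $O(\kappa^{-2})$. There are $O(n)$ ways to place them within diameter six. Hence the tree is sparse with conditional probability $1-O(n/\kappa^2)$.

Put $\nu=n^{-0.29}t_n$, and note that $\nu=o(e^{-r/4}t_n)$. By the above and Proposition~\ref{prop:binary}, all but $O(\nu)$ trees are binary and sparse. By Lemma~\ref{lem:merge}, a binary system which is not reduced is one of the three splits of a system with one ternary stage and all other stages binary. So
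\begin{equation}\label{eq:nonreduced}
\text{there are $O(\nu)$ binary systems which are not reduced.}
\end{equation}

(a) By Lemmas~\ref{lem:merge} and~\ref{lem:unique}, the binary reduced systems correspond bijectively to the models with no non-binary tree. There are $O(\nu)$ other models. By \eqref{eq:nonreduced}, $m_n$ therefore differs by $O(\nu)$ from the number of binary systems. That number is the sum, over binary trees, of the reciprocal of the number of trees with the same system. Lemmas~\ref{lem:regular} and~\ref{lem:cube} and \eqref{eq:pgf} give
\[
m_n=t_n\,\mathbb{E}(2^{-X})+O(\nu)\sim e^{-r/8}t_n .
\]
By Lemmas~\ref{lem:swap}, \ref{lem:merge} and~\ref{lem:unique}, a tree is alone in its class if and only if it is binary, reduced and without twins. A tree without twins is the only tree of its system. So \eqref{eq:nonreduced} gives $u_n=t_n\,\mathbb{P}(X=0)+O(\nu)\sim e^{-r/4}t_n$. Since $e^r\sim2n/\log n$, this proves (a).

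(b) By Lemma~\ref{lem:regular} and Proposition~\ref{prop:binary},
\[
t_n\sim n!\,C_N\sum_{|k-\kappa|\le n^{0.7}}b_k\,\rho(k).
\]
Lemma~\ref{lem:airy} and \eqref{eq:window} give the stated estimate for $t_n$, and (a) transfers it to $m_n$.

(c) By Le Cam's inequality, a sum of independent Bernoulli variables with parameters $\pi_v$ is within total variation distance $\sum_v\pi_v^2$ of the Poisson law with the same mean. This gives the law of $X$ for a uniform tree. Call a tree \emph{good} if it is binary, sparse and reduced. By Lemmas~\ref{lem:unique} and~\ref{lem:cube}, the class of a good tree is as described. We have $\mathbb{P}(X>0.3r)\to0$. By \eqref{eq:nonreduced} and Lemma~\ref{lem:cube}, the sparse binary trees with $X\le0.3r$ which are not reduced number $O(2^{0.3r}\nu)=O(n^{0.21}\nu)=o(t_n)$. So almost every tree is good.

A tree $T$ drawn from the class of a uniform model has probability $1/(m_n|[T]|)$, where $[T]$ is its class. On good trees this equals $2^{-X}/m_n$. Each of these two expressions has sum $O(\nu/m_n)=o(1)$ over the trees which are not good. Indeed, there are $O(\nu)$ trees which are non-binary or not sparse, and the sparse trees of any one system in \eqref{eq:nonreduced} contribute at most $1/m_n$ together. Hence $T$ is good with probability tending to one, and its law is within $o(1)$ of the uniform law reweighted by $2^{-X}$. After this reweighting, $(\tau,k)$ is still regular and binary with probability tending to one. Given such a pair, the twin indicators remain independent, with parameters $\pi_v/(2-\pi_v)$. These sum to $r/8+o(1)$, and Le Cam's inequality applies again.
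\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:main} measures what is saved by searching over equivalence classes in the space of all square-free staged trees. The space has $n^{(2+o(1))n}$ elements, and passing to classes divides this by slightly less than $n^{1/8}$. The theorem also shows that the count $2^{\#\text{twins}}$ of \cite{GS} is exact for almost every tree, and that it then counts the full statistical equivalence class.

For causal discovery the small size of the classes is an advantage. A swap changes the set of atoms below a vertex only at the two children of the twin. So for almost every model, all but $O(\log n)$ of the $n-1$ situations occur in every representation, and in the same order.

These conclusions are asymptotic and concern uniformly chosen trees and models. Convergence is slow: for $n=6$ the ratio $t_n/m_n$ is about $9.1$, while the asymptotic expression is about $1.3$. For small $n$ one should use Theorem~\ref{thm:exact}. Trees fitted to data can also have many more twins than a uniform tree, and searches restricted to given variables range over a different space.

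Two questions remain open. The first is whether $m_n$ can be computed in time polynomial in $n$. The second is whether Theorem~\ref{thm:mass} has an analogue for trees which are not square-free, where labels correspond to vectors of multiplicities and can no longer be identified with events.

\begin{thebibliography}{99}\small

\bibitem{ADJ} Addario-Berry, L., Devroye, L. and Janson, S. (2013). Sub-Gaussian tail bounds for the width and height of conditioned Galton--Watson trees. \emph{Ann. Probab.} \textbf{41} 1072--1087.

\bibitem{ABB} Au, Y. H., Bagherzadeh, F. and Bremner, M. R. (2019). Enumeration and asymptotic formulas for rectangular partitions of the hypercube. arXiv:1903.00813.

\bibitem{BD} Bremner, M. and Dotsenko, V. (2020). Boardman--Vogt tensor products of absolutely free operads. \emph{Proc. Roy. Soc. Edinburgh Sect. A} \textbf{150} 367--385.

\bibitem{Co} Cockett, J. R. B. (1987). Discrete decision theory: manipulations. \emph{Theoret. Comput. Sci.} \textbf{54} 215--236.

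\bibitem{DMS} Duarte, E., Marigliano, O. and Sturmfels, B. (2021). Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} \textbf{27} 135--154. arXiv:1903.06110.

\bibitem{EFW} Elvey Price, A., Fang, W. and Wallner, M. (2021). Compacted binary trees admit a stretched exponential. \emph{J. Combin. Theory Ser. A} \textbf{177} 105306.

\bibitem{GP} Gillispie, S. B. and Perlman, M. D. (2002). The size distribution for Markov equivalence classes of acyclic digraph models. \emph{Artificial Intelligence} \textbf{141} 137--155.

\bibitem{GBRS} G\"orgen, C., Bigatti, A., Riccomagno, E. and Smith, J. Q. (2018). Discovery of statistical equivalence classes using computer algebra. \emph{Internat. J. Approx. Reason.} \textbf{95} 167--184.

\bibitem{GS} G\"orgen, C. and Smith, J. Q. (2018). Equivalence classes of staged trees. \emph{Bernoulli} \textbf{24} 2676--2692. arXiv:1512.00209.

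\bibitem{ISV} Ioffe, D., Shlosman, S. and Velenik, Y. (2015). An invariance principle to Ferrari--Spohn diffusions. \emph{Comm. Math. Phys.} \textbf{336} 905--932.

\bibitem{SS} Schmid, D. and Sly, A. (2022). On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395.

\bibitem{SL} Silander, T. and Leong, T.-Y. (2013). A dynamic programming algorithm for learning chain event graphs. In \emph{Discovery Science} 201--216. Springer.

\bibitem{SA} Smith, J. Q. and Anderson, P. E. (2008). Conditional independence and chain event graphs. \emph{Artificial Intelligence} \textbf{172} 42--68.

\bibitem{St} Stam, A. J. (1983). Generation of a random partition of a finite set by an urn model. \emph{J. Combin. Theory Ser. A} \textbf{35} 231--240.

\end{thebibliography}
\end{document}
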